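# A short proof of the CQ-free optimality criterion for set-semidefinite problems over polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Kostyukova and Tchemisova characterized, without any constraint qualification, the minimizers of a differentiable convex function subject to an affine matrix function being semidefinite on a polyhedral cone. We give a short, self-contained proof of their criterion, with the same multipliers and the same bound on their number. A least-norm argument shows that a certain cone of affine functions is closed, and the criterion follows by separation. No regularized problem, Slater-type point or multiplier theorem of semi-infinite programming is needed. For a feasible problem with a linear cost and a finite optimal value, the argument also gives an attained dual with zero gap.

**Keywords** Conic optimization, set-semidefinite optimization, optimality conditions, immobile indices, Farkas lemma, strong duality

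**AMS 2010 subject classifications** 90C25, 90C30, 90C34

## 1. Introduction

Set-semidefinite optimization is the part of conic optimization in which a symmetric matrix, depending on the decision variables, must define a nonnegative quadratic form on a prescribed set $K$. Polyhedral cones $K$ already cover semidefinite and copositive programming. In both classes, an optimal solution may have no Lagrange multiplier unless a constraint qualification (CQ) is imposed.

For polyhedral $K$, Kostyukova and Tchemisova [4, Theorem 1] found an optimality criterion that needs no CQ, extending their work with Dudina on copositive problems [8]. The usual multiplier is supplemented by a term built from the *immobile indices*, at which the constraint is active on the whole feasible set. After describing these indices, the proof in [4] takes three steps:

1. It shows that a neighborhood of their convex hull can be removed from the index set in exchange for finitely many linear constraints [4, Lemma 4].
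2. It uses a Slater-type point of the resulting problem [4, Lemma 5], referring to [8] for the method of proof.
3. It applies a multiplier theorem of convex semi-infinite programming (SIP).

For $K=\mathbb R^p_+$, the first step later received a shorter proof with an explicit neighborhood [6, Theorem 1]. The subsequent treatments known to us keep all three steps; see [7, Section 3.2] and [9, Proposition 3].

Our aim is to prove the full criterion without any of these steps. We regard a multiplier as a representation of an affine function and choose the representation whose quadratic part has least norm. Along a convergent sequence of functions, these quadratic parts stay bounded. Otherwise their limiting direction would consist of immobile indices, and subtracting it would reduce the norm.

The ingredients have precedents. Choosing least-norm points and subtracting their limiting direction is the device of Blum and Oettli's proof of the Frank–Wolfe theorem [2]; see [1] for a general treatment. Subtracting an immobile index and transferring the cross terms to the linear multipliers appears, for the orthant, in the data modification procedure of [5]. The link between closed cones and duality is classical in linear SIP [3]. Our contribution is to combine the first two ideas into a direct proof of closedness (Lemma 2).

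Section 2 fixes the notation and Section 3 states the criterion. Sections 4 and 5 contain the entire proof. Section 6 treats duality, and Section 7 concludes.

## 2. Problem statement and notation

Let $\mathcal S(p)$ be the space of real symmetric $p\times p$ matrices, with $A\bullet B:=\operatorname{trace}(AB)$. Given $A_0,\dots,A_n\in\mathcal S(p)$ and matrices $\mathbf A,\mathbf B$ with $p$ columns, put

$$\mathcal A(x):=A_0+\sum_{k=1}^n x_kA_k,\qquad K:=\{t\in\mathbb R^p:\ \mathbf At=0,\ \mathbf Bt\ge0\}.$$

The cone $K$ need not be pointed or full-dimensional. For a convex function $c:\mathbb R^n\to\mathbb R$, we study the problem

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n:\ t^\top\mathcal A(x)t\ge0\ \ \forall t\in K\}.\tag{1}$$

The set $X$ is convex, and we assume throughout that it is nonempty. The sets of immobile indices, normalized indices and normalized immobile indices are, respectively,

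$$Z:=\{z\in K:\ z^\top\mathcal A(x)z=0\ \ \forall x\in X\},\qquad T:=\{t\in K:\ \|t\|_\infty=1\},\qquad T_{im}:=Z\cap T.$$

Let $E$ be the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$. For $s,t\in\mathbb R^p$, define $[s,t]\in E$ by

$$[s,t]:\ x\mapsto s^\top\mathcal A(x)t.$$

This bracket is symmetric and bilinear, and $[t,t]\ge0$ on $X$ for every $t\in K$.

We use the following facts of finite-dimensional convexity [10, §§11, 17–19].

- **Polyhedra.** A cone is polyhedral iff it is finitely generated, so finitely generated cones are closed. A polytope (a bounded polyhedron or, equivalently, the convex hull of a finite set) is the convex hull of its vertices. It is also the union of the relative interiors of its finitely many faces.
- **Carathéodory's theorem.** In a space of dimension $d$, a nonnegative combination of vectors is a nonnegative combination of at most $d$ of them.
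- **Separation.** If a point lies outside a closed convex cone, some linear functional is nonnegative on the cone and negative at that point.

## 3. The CQ-free optimality criterion

Lemma 1 below shows that $\operatorname{conv}T_{im}$ is a polytope. Let $t^*(j)$, $j\in J$, be its vertices, with $J=\emptyset$ if $T_{im}=\emptyset$.

**Theorem 1** ([4, Theorem 1])
*Let $x^0\in X$, and let the convex function $c$ be differentiable at $x^0$. Then $x^0$ is optimal in (1) iff there are vectors*

$$\lambda(j)\in K,\ j\in J;\qquad \tau(i)\in K,\ i\in I,\quad |I|\le n,$$

*for which the matrices*

$$U:=\sum_{i\in I}\tau(i)\tau(i)^\top,\qquad V:=\sum_{j\in J}\big(\lambda(j)t^*(j)^\top+t^*(j)\lambda(j)^\top\big)\tag{2}$$

*satisfy*

$$(U+V)\bullet A_k=\frac{\partial c(x^0)}{\partial x_k},\quad k=1,\dots,n;\qquad (U+V)\bullet\mathcal A(x^0)=0.\tag{3}$$

Differentiability at $x^0$ is implicit in [4]. For a convex function, it is equivalent to the existence of the partial derivatives in (3) [10, Theorem 25.2].

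## 4. The properties of problem (1)

### 4.1. The immobile indices

The first lemma corresponds to Proposition 1 and Lemma 3 of [4]. We prove it directly.

**Lemma 1**
*(a) If $s\in K$ and $z\in Z$, then $[s,z]\ge0$ on $X$.*

*(b) The set $T_{im}$ is a finite, possibly empty, union of polytopes.*

*Proof.* (a) For $\theta>0$, we have $0\le[z+\theta s,z+\theta s]=2\theta[s,z]+\theta^2[s,s]$ on $X$. Divide by $\theta$ and let $\theta\to0$.

(b) The set $T$ is the union of the polytopes in which $K$ meets the facets of the cube $\{t:\|t\|_\infty\le1\}$. For each of the finitely many faces $F$ of these polytopes, put

$$F_0:=\{z\in F:\ [s,z]=0\text{ on }X\text{ for all }s\in F\}.$$

This is the intersection of $F$ with a linear subspace, so it is a polytope. Taking $s=z$ shows that $F_0\subset T_{im}$.

Conversely, any $z\in T_{im}$ lies in the relative interior of some $F$. For $x\in X$, the linear function $s\mapsto s^\top\mathcal A(x)z$ is nonnegative on $F$ by (a) and vanishes at the relative interior point $z$. Hence it vanishes on $F$, and $z\in F_0$. Thus $T_{im}$ is the union of the sets $F_0$. □

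Consequently, $\operatorname{conv}T_{im}$ is a polytope whose vertices $t^*(j)$ lie in $T_{im}$. By scaling, every $z\in Z$ is a nonnegative combination of these vertices.

### 4.2. The affine functions that are nonnegative on the feasible set

Consider the following convex cone in $E$:

$$\mathcal P:=\Big\{\alpha+2\sum_{j\in J}[\lambda(j),t^*(j)]:\ \alpha\in\mathbb R_+,\ \lambda(j)\in K,\ j\in J\Big\}.$$

It is finitely generated because $K$ is, and therefore it is closed. By Lemma 1(a), its elements are nonnegative on $X$. Expanding $z$ in the vertices $t^*(j)$ gives

$$[s,z]\in\mathcal P\qquad\text{for all } s\in K,\ z\in Z.\tag{4}$$

Let $\mathcal M$ be the convex cone generated by $\mathcal P$ and the functions $[t,t]$, $t\in K$. Its elements are also nonnegative on $X$. Since $\gamma[t,t]=[\sqrt\gamma\,t,\sqrt\gamma\,t]$ for $\gamma\ge0$, Carathéodory's theorem in $E$ yields

$$\mathcal M=Q(K^{n+1})+\mathcal P,\qquad\text{where}\quad Q(\tau):=\sum_{i=0}^n[\tau(i),\tau(i)],\quad \tau=(\tau(0),\dots,\tau(n)).\tag{5}$$

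The next lemma is the main step.

**Lemma 2**
*The cone $\mathcal M$ is closed.*

*Proof.* Let $f_m\in\mathcal M$ and $f_m\to f$. The set

$$R_m:=\{\tau\in K^{n+1}:\ f_m-Q(\tau)\in\mathcal P\}$$

is nonempty and closed. Choose $\tau^m\in R_m$ of least Euclidean norm. If a subsequence of $(\tau^m)$ converges to some $\tau$, then $\tau\in K^{n+1}$ and $f-Q(\tau)\in\mathcal P$, so $f\in\mathcal M$.

Otherwise $\|\tau^m\|\to\infty$. Passing to a subsequence, we may assume that

$$\tau^m/\|\tau^m\|\to z\in K^{n+1},\qquad\|z\|=1.$$

At every point of $X$, we have $0\le[\tau^m(i),\tau^m(i)]\le f_m$. Dividing by $\|\tau^m\|^2$ and passing to the limit shows that $z(i)\in Z$ for $i=0,\dots,n$.

For all large $m$, the tuple $\sigma^m:=\tau^m-z$ has the following three properties.

- *It lies in $K^{n+1}$.* Clearly $\mathbf A\sigma^m(i)=0$. Let $b^\top$ be one of the finitely many rows of $\mathbf B$. If $b^\top z(i)=0$, then $b^\top\sigma^m(i)=b^\top\tau^m(i)\ge0$. If $b^\top z(i)>0$, then $b^\top\sigma^m(i)\to+\infty$.

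- *It lies in $R_m$.* Since $\tau^m(i)+\sigma^m(i)\in K$, the difference-of-squares identity and (4) give
$$f_m-Q(\sigma^m)=\big(f_m-Q(\tau^m)\big)+\sum_{i=0}^n[\tau^m(i)+\sigma^m(i),\,z(i)]\in\mathcal P.$$

- *It is shorter than $\tau^m$.* Indeed, $\langle\tau^m,z\rangle/\|\tau^m\|\to1$, so
$$\|\tau^m\|^2-\|\sigma^m\|^2=2\langle\tau^m,z\rangle-1\to+\infty.$$

This contradicts the choice of $\tau^m$. □

The usual separation argument now gives an exact Farkas lemma.

**Lemma 3**
*An affine function is nonnegative on $X$ iff it belongs to $\mathcal M$.*

*Proof.* We have seen that the elements of $\mathcal M$ are nonnegative on $X$. Let $f\in E\setminus\mathcal M$. By Lemma 2, there is a linear functional $\varphi$ on $E$ with $\varphi\ge0$ on $\mathcal M$ and $\varphi(f)<0$. In particular, $\varphi(1)\ge0$.

Add to $\varphi$ a small positive multiple of the evaluation at a point of $X$. This preserves both separation inequalities and makes $\varphi(1)$ positive, so after rescaling we may assume that $\varphi(1)=1$.

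By linearity, $\varphi$ is then the evaluation at the point $y:=(\varphi(x_1),\dots,\varphi(x_n))$, where $x_k\in E$ are the coordinate functions. For all $t\in K$, we get $t^\top\mathcal A(y)t=\varphi([t,t])\ge0$. Hence $y\in X$, whereas $f(y)=\varphi(f)<0$. □

## 5. Proof of Theorem 1

Put $\ell(x):=\nabla c(x^0)^\top(x-x^0)$. The point $x^0$ is optimal iff $\ell\ge0$ on $X$. One implication follows by differentiating $c$ along segments of $X$ that start at $x^0$. The other follows from the inequality $c(x)\ge c(x^0)+\ell(x)$.

Conditions (3) say that the affine function $x\mapsto(U+V)\bullet\mathcal A(x)$ has the same gradient as $\ell$ and the same value at $x^0$. By (2), they are therefore equivalent to the identity

$$\ell=\sum_{i\in I}[\tau(i),\tau(i)]+2\sum_{j\in J}[\lambda(j),t^*(j)].\tag{6}$$

*Necessity.* Let $x^0$ be optimal. By Lemma 3 and (5),

$$\ell=\sum_{i=0}^n[\tau(i),\tau(i)]+2\sum_{j\in J}[\lambda(j),t^*(j)]+\alpha$$

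for some $\tau(i),\lambda(j)\in K$ and $\alpha\ge0$. At $x^0$, all terms on the right are nonnegative and their sum is $\ell(x^0)=0$. Hence $\alpha=0$, and every $[\tau(i),\tau(i)]$ lies in the $n$-dimensional space $\{f\in E: f(x^0)=0\}$. By Carathéodory's theorem in this space, the first sum is a nonnegative combination of at most $n$ of its terms. Absorbing the coefficients into the vectors $\tau(i)$ gives (6) with $|I|\le n$.

*Sufficiency.* If (6) holds, then $\ell\in\mathcal M$. Thus $\ell\ge0$ on $X$, and $x^0$ is optimal. □

**Remark 1**
Sufficiency does not use the bound on $|I|$, and the finite sums $U$ in (2) form the set $\operatorname{conv}\{tt^\top:t\in K\}$. The matrix form of the criterion [4, Theorem 2] therefore follows as well.

## 6. A dual formulation for a linear cost function

Let $c(x)=d^\top x$ with $d\in\mathbb R^n$. Let $\mathcal W$ be the cone of all matrices $U+V$ of the form (2), where $\tau(i),\lambda(j)\in K$ and $I$ is any finite set. Consider the problem

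$$\text{maximize } -W\bullet A_0\quad\text{subject to}\quad W\bullet A_k=d_k,\ k=1,\dots,n;\quad W\in\mathcal W.\tag{7}$$

**Proposition 1**
*If $X\ne\emptyset$ and $v:=\inf_{x\in X}d^\top x$ is finite, then problem (7) has an optimal solution and its optimal value is $v$.*

*Proof.* If $W$ is feasible in (7) and $x\in X$, then $d^\top x+W\bullet A_0=W\bullet\mathcal A(x)\ge0$. Hence $-W\bullet A_0\le v$.

By Lemma 3, there are $W\in\mathcal W$ and $\alpha\ge0$ such that $d^\top x-v=W\bullet\mathcal A(x)+\alpha$ for all $x\in\mathbb R^n$. Comparing coefficients shows that this $W$ is feasible in (7) and that $-W\bullet A_0=v+\alpha\ge v$. □

The inequality $W\bullet\mathcal A(x)\ge0$ on $X$ persists for $W$ in the closure of $\mathcal W$, which is the cone used in the regularized dual of [4]. We thus recover [4, Proposition 3] without assuming that the primal infimum is attained. For $K=\mathbb R^p_+$, a representation of this kind for finite optimal values was obtained by regularization in the proof of [9, Proposition 3].

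## 7. Conclusions

The criterion of [4] follows from the closedness of one cone of affine functions, and a least-norm argument establishes this closedness directly. Polyhedrality of $K$ plays two roles: it makes $\mathcal P$ finitely generated, and it allows a limiting direction to be subtracted without leaving $K$. The argument needs no separate treatment of the lineality space of $K$ or of the case $T_{im}=\emptyset$.
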